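# Exactly Solvable Default Intensities in Optimal Liquidation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the liquidation of a large position under multiplicative price impact, when the issuer defaults at a rate given by a decreasing function of a Brownian credit index, imperfectly correlated with the stock. We ask whether this function can be chosen so that, for small prices and positions, the value is a finite sum of terms in which the index separates from the other variables. Suppose that the cost paid at default is zero, or a fixed multiple of the default-free value of the position. Then such a choice exists if and only if the correlation is positive. Two terms suffice exactly when the correlation is at least an explicit threshold and the intensity is a translate of one particular front, generated by a travelling wave of Fisher–KPP type. For the intensities we construct, the value function and an optimal strategy are obtained from ordinary differential equations, and in closed form in a special case. For the step intensity used in earlier work no finite sum exists, either with these costs or with a bilinear one.

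## 1 Introduction

An investor who sells a large number of shares must weigh the impact of her orders against the cost of waiting; see Almgren and Chriss [2]. When the impact is multiplicative and the price is a geometric Brownian motion, Guo and Zervos [10] solved this problem explicitly. The investor sells at a constant price level, and below that level the value is proportional to a power $x^{n_0}$ of the price.

Hernández-Hernández, Moreno-Franco and Pérez [12] add default to this model. Following Ettinger et al. [8], they take an intensity $\lambda\psi(W_t)$, where $W$ is a Brownian credit index and $\psi$ decreases from one to zero. They then specialize to a step function $\psi$, and propose a formula built from $x^{n_0}$ above the step and from a second power $x^{n_1}$ below it. That formula solves the HJB equation on each side of the step. However, it jumps across the step, whereas the value function is continuous (Lemma 3.1), so the two cannot coincide. This raises the question studied here. Is there a function $\psi$, in the general class introduced in [12], for which a formula of this kind is exact?

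Previous work suggests that there is not. Explicit results are available when default has a constant rate, as in Mijatović et al. [18], or is driven by the one-dimensional state itself, as in Rodosthenous and Zhang [20], Al-Hadad and Palmowski [1] and Bodnariu et al. [5]. Finite sums of powers also arise when the second factor takes finitely many values; see Guo and Zhang [11]. With two diffusive factors, very few stopping problems have been solved explicitly other than by reduction to one dimension; see Christensen et al. [6]. A widely used ansatz based on powers is known to give wrong answers; see Compernolle et al. [7] and Lange et al. [17]. We treat the intensity as an unknown, in the spirit of the construction of reflectionless potentials by Kay and Moses [14].

The answer depends on the correlation $\rho\in(-1,1)$ between the stock and the index. Let the cost at default be a nonnegative multiple of the default-free value of the position. We prove that the value function is a sum of two separated terms precisely when $\rho\ge\rho_*$, for an explicit $\rho_*$, and $\psi$ is a translate of a front $\psi_*$ determined by the parameters. The two terms are then the two powers of [12], and the selling price increases smoothly with the index. For every $\rho>0$ we join several fronts to obtain a function $\psi$ for which finitely many powers are enough. To our knowledge, these exact solutions are new.

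In the opposite direction, no finite sum exists if $\rho\le0$ or if $\psi$ is a step function. These two statements also cover the bilinear cost of [12]. For that cost we show, moreover, that no $\psi$ gives a value function made of the powers used in [12].

Section 2 describes the model. In Section 3 we formulate the control problem, state the main results and prove a verification theorem. Section 4 works out an example in closed form. The remaining proofs are collected in the Appendix.

## 2 Market impact model

Let $B$ and $W$ be standard Brownian motions with correlation $\rho\in(-1,1)$, with $W_0=w$. Let $\mathbb F$ be their completed filtration.

**Default time.** A *profile* is a nonincreasing, right-continuous function $\psi:\mathbb R\to[0,1]$ with $\psi(-\infty)=1$ and $\psi(+\infty)=0$. Given $\lambda>0$, put $\Lambda=\lambda\psi$. Default occurs when $\int_0^t\Lambda(W_s)\,ds$ first exceeds an independent exponential variable of mean one. This is the model (2.1) of [12] with a constant barrier, which we absorb into $\psi$. The *step profile* is $\mathbf 1_{(-\infty,b)}$.

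**Investor's position.** The investor starts with $y$ shares. A strategy $\xi\in\mathcal A(y)$ is a nondecreasing, left-continuous, $\mathbb F$-adapted process with $\xi_0=0$ and $\xi\le y$, which is followed until default. The share labelled $u\in[0,y)$ is sold at time $\theta_u=\inf\{t:\xi_t>u\}$, at a transaction cost $C>0$ per share.

**Stock price process.** The unaffected price satisfies $dX_t=\mu X_t\,dt+\sigma X_t\,dB_t$, with $X_0=x>0$ and $\sigma>0$. Before default the market price is $X_te^{-\gamma\xi_t}$, where $\gamma>0$, and afterwards it is zero. The discount rate satisfies $\delta>\max(\mu,0)$. We write
$$m=\rho\sigma,\qquad \nu=\mu-\tfrac12\sigma^2,\qquad \ell(p)=\tfrac12\sigma^2p^2+\nu p-\delta .$$
The exponents $1<n_0<n_1$ are the positive solutions of $\ell(n_0)=0$ and $\ell(n_1)=\lambda$.

**Cost at default.** Let $F_0=n_0C/(n_0-1)$ and $c_0=(F_0-C)F_0^{-n_0}$. Without default, one share is worth the perpetual call
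$$U_0(x)=c_0x^{n_0}\quad(x\le F_0),\qquad U_0(x)=x-C\quad(x>F_0),$$
and the whole position is worth $v^{(0)}(x,y)=\int_0^yU_0(xe^{-\gamma u})\,du$; see [10]. At default the investor loses her remaining shares and pays
$$g(x,y)=\kappa\,v^{(0)}(x,y)+Kxy,\qquad \kappa,K\ge0,\tag{2.1}$$
evaluated at the price and position held at that moment. All these costs belong to the class allowed in [12], whose explicit formula concerns $\kappa=0$.

## 3 Stochastic control problem with full information

Put $D_t=\exp\{-\delta t-\int_0^t\Lambda(W_s)\,ds\}$. After conditioning on the Brownian paths, the expected gain is
$$J_{x,y,w}(\xi)=\mathbb E\Big[\int_0^yD_{\theta_u}\big(X_{\theta_u}e^{-\gamma u}-C\big)du-\int_0^\infty D_t\Lambda(W_t)\,g\big(X_te^{-\gamma\xi_t},y-\xi_t\big)dt\Big].$$
Terms evaluated at an infinite time are zero. This is (3.3) of [12], with the proceeds counted share by share. The value function is $V(x,y,w)=\sup_{\xi\in\mathcal A(y)}J_{x,y,w}(\xi)$, and we set
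$$\mathcal L=\tfrac12\sigma^2x^2\partial_{xx}+\mu x\partial_x+mx\partial_{xw}+\tfrac12\partial_{ww}-\delta .$$

We use the classical passage from singular control to optimal stopping; see, for instance, Baldursson and Karatzas [4]. For $k\ge0$ let $\chi(x)=\kappa U_0(x)+kx$ and
$$U^k(x,w)=\sup_\theta\mathbb E\Big[D_\theta(X_\theta-C)-\int_0^\theta D_t\Lambda(W_t)\chi(X_t)\,dt\Big],\tag{3.1}$$
where $\theta$ ranges over the $\mathbb F$-stopping times with values in $[0,\infty]$.

Let $r=\lambda/(\delta+\lambda-\mu)$ and $\pi_k(x)=(1+kr)x-C+\kappa c_0x^{n_0}$. The function $n_1\pi_k-x\pi_k'$ has a positive derivative and a unique zero $G_k<F_0$. Hence $\pi_k(x)x^{-n_1}$ attains its maximum $c_1(k)>0$ only at $G_k$. Put
$$U_\lambda^k(x)=c_1(k)x^{n_1}-\kappa c_0x^{n_0}-krx .$$

Finally, define $\zeta(w)\in[0,1]$ by $\zeta(w)x=\mathbb E\int_0^\infty D_t\Lambda(W_t)X_t\,dt$. It satisfies $(\mathcal L-\Lambda)(\zeta x)=-\Lambda x$, with $\zeta(-\infty)=r$ and $\zeta(+\infty)=0$. Set
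$$\hat U^k(x,w)=U^k(x,w)+\kappa U_0(x)+k\zeta(w)x .$$

**Lemma 3.1.**

(i) *$U^k$ is continuous in $(k,x,w)$. There is a function $a^k:\mathbb R\to[G_k,F_0]$, nonincreasing in $k$, such that $\mathcal W^k:=\{U^k>x-C\}=\{x<a^k(w)\}$. The exit time from $\mathcal W^k$ is optimal in (3.1).*

(ii) *$U^k$ is $C^1$ in $(x,w)$, belongs to $W^{2,p}_{\rm loc}$ for all $p<\infty$, and $(\mathcal L-\Lambda)\hat U^k=0$ a.e. in $\mathcal W^k$.*

(iii) *There is $c=c(k)$ with $0\le\hat U^k\le cx^{n_0}$. For $x<G_k$ we have $U^k>U^k_\lambda$ and*
$$\hat U^k(x,+\infty)=(1+\kappa)c_0x^{n_0},\qquad \hat U^k(x,-\infty)=c_1(k)x^{n_1}.$$

(iv) *With $k(y)=K(1+\gamma y)$,*
$$V(x,y,w)=\int_0^yU^{k(y-u)}(xe^{-\gamma u},w)\,du .\tag{3.2}$$
*In particular, $V$ is continuous.*

*Proof.* Let $f(x,w)=(\delta-\mu)x-\delta C+\Lambda(w)[x-C+\chi(x)]$. By Itô's formula,
$$I(x,w):=U^k(x,w)-(x-C)=\sup_\theta\mathbb E\Big[-\int_0^\theta D_tf(X_t,W_t)\,dt\Big].\tag{3.3}$$
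The integrand is dominated by a multiple of $e^{-\delta t}(1+X_t)$, and $\psi$ has at most countably many jumps. By dominated convergence, $I$ is continuous. For the same reason it tends, as $w\to+\infty$ and $w\to-\infty$, to the values corresponding to $\psi\equiv0$ and $\psi\equiv1$.

Since $f$ increases in $x$ and $k$, $I$ is nonincreasing in both. Since $U^k\le U_0$, we have $0\le I\le C$, and $I=0$ for $x\ge F_0$. This gives the form of $\mathcal W^k$, with $a^k\le F_0$. By the general theory [19, Section 2], the exit time $\theta^*$ from $\mathcal W^k$ is optimal. Moreover, $D_tI(X_t,W_t)-\int_0^tD_sf\,ds$ is a supermartingale, and a martingale until $\theta^*$.

For $\psi\equiv0$ the value is $U_0$. For $\psi\equiv1$ and $x\le G_k$, it suffices to consider times $\theta$ not exceeding the hitting time of $F_0$. Their gain is $\mathbb E[D_\theta\pi_k(X_\theta)]-\kappa c_0x^{n_0}-krx$. As $D_tX_t^{n_1}$ is then a martingale, the value is $U_\lambda^k$. This proves the limits in (iii).

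For a general profile and $x<G_k$,
$$(\mathcal L-\Lambda)U_\lambda^k-\Lambda\chi=(\lambda-\Lambda)\big[c_1(k)x^{n_1}+k(1-r)x\big]\ge0,$$
and the inequality is strict for large $w$. Stopping at $G_k$ therefore earns more than $U_\lambda^k(x)$, which exceeds $x-C$. Hence $U^k>U^k_\lambda$ there, and $a^k\ge G_k$.

Taking $\theta=\infty$ gives $\hat U^k\ge0$, because $e^{-\delta t}U_0(X_t)$ is a supermartingale. The Markov property gives $U^k+k\zeta x\le U_0((1+k)x)$. This completes (i) and (iii).

Since $I\ge0$ and $I$ vanishes at $\theta^*$, the two martingale properties imply
$$\big|\mathbb E[D_tI(X_t,W_t)]-I(x,w)\big|\le\mathbb E\int_0^tD_s|f|\,ds .$$
Dividing by $t$ and letting $t\downarrow0$ against a test function, we see that the distribution $\mathcal LI$ is locally bounded. In the variables $(\ln x,w)$ the operator $\mathcal L$ is elliptic with constant coefficients. Thus $I\in W^{2,p}_{\rm loc}\subset C^1$ for $p>2$; see [9, Chapter 9]. The Itô–Krylov formula [16, Section 2.10] now gives $(\mathcal L-\Lambda)I=f$ a.e. in $\mathcal W^k$, which is (ii).

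For (iv), note that
$$g(xe^{-\gamma\xi},y-\xi)=\int_\xi^y\big[\kappa U_0(xe^{-\gamma u})+k(y-u)\,xe^{-\gamma u}\big]du .$$
By Fubini's theorem, $J_{x,y,w}(\xi)$ is the integral over $u$ of the gain of $\theta_u$ in the problem $U^{k(y-u)}(xe^{-\gamma u},w)$. By (i), the optimal times $\theta_u^*$ of these problems are nondecreasing in $u$. Hence $\xi_t=\operatorname{Leb}\{u<y:\theta_u^*<t\}$ is admissible and attains the right side of (3.2). ∎

We say that $V$ has **rank at most $n$** if, for some $\varepsilon>0$,
$$V(x,y,w)=\sum_{i=1}^nA_i(x,y)\,h_i(w),\qquad 0<x,y<\varepsilon,\quad w\in\mathbb R .$$
Nothing is assumed about the functions $A_i$ and $h_i$. By (3.2),
$$U^{k(y)}(x,w)=\lim_{t\downarrow0}\frac{V(xe^{\gamma t},y+t,w)-V(x,y,w)}{t}.\tag{3.4}$$
Finite-dimensional spaces of functions are closed under pointwise limits. So, for each small $y$, $U^{k(y)}$ is also a sum of $n$ products of a function of $x$ and a function of $w$, on $(0,\varepsilon)\times\mathbb R$.

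### 3.1 Explicit solutions

Let $K=0$, and write $\pi=\pi_0$ and $G=G_0$. A **separated solution** with exponents $n_0=p_0<\dots<p_N=n_1$ consists of bounded $C^2$ functions $\phi_0,\dots,\phi_N$ and a $C^1$ function $a:\mathbb R\to[G,F_0]$ with two properties. First, each $\phi_j$ solves, with $p=p_j$,
$$\tfrac12\phi''+mp\,\phi'=[\Lambda-\ell(p)]\phi .\tag{3.5}$$
This equation says that $(\mathcal L-\Lambda)(\phi x^p)=0$. Second, the function $\mathcal H(x,w)=\sum_j\phi_j(w)x^{p_j}-\pi(x)$ satisfies
$$\mathcal H>0\ \text{ for }x<a(w),\qquad \mathcal H=\mathcal H_x=0\ \text{ at }x=a(w).\tag{3.6}$$

For $p\ge n_0$ put
$$H_p(x)=p\pi(x)-x\pi'(x)=(p-1)x-pC+(p-n_0)\kappa c_0x^{n_0}.$$
The unique zero $x_p$ of $H_p$ maximizes $\pi(x)x^{-p}$. It decreases with $p$, and $x_{n_0}=F_0$, $x_{n_1}=G$. Given exponents $n_0\le\alpha<\beta$, set $d=\beta-\alpha$, $L=\ell(\beta)-\ell(\alpha)$ and
$$P=\frac{H_\beta}{d},\qquad Q=-\frac{H_\alpha}{d},\qquad \Gamma=\beta Q-xQ',\qquad q=\frac Q\pi,\qquad \eta=\frac Q\Gamma .$$
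Our results rest on the planar system
$$a'=a\,\eta(a)\,s,\qquad s'=s^2-2m\beta s+2L-2q(a)Z(a,s),\tag{3.7}$$
where the independent variable is $w$ and
$$Z(a,s)=L-mds+\tfrac12d\,\eta(a)s^2 .$$
The critical correlation is
$$\rho_*=\frac1\sigma\sqrt{\frac{2\lambda}{n_1^2-[(n_1-2n_0)^+]^2}}\;.$$

The next three theorems are the main results. They are proved in Appendices A, B and C.

**Theorem 3.2.** *Let $K=0$, $\kappa\ge0$ and $(\alpha,\beta)=(n_0,n_1)$.*

(i) *If $\rho\ge\rho_*$, then (3.7) has a solution on $\mathbb R$, unique up to translation, with $s>0$ and $(a,s)\to(G,0)$ as $w\to-\infty$. The function $a$ increases from $G$ to $F_0$, and*
$$\psi_*=\lambda^{-1}q(a)Z(a,s)$$
*is a smooth, strictly decreasing profile. For this profile, $a$ together with $\phi_0=P(a)a^{-n_0}$ and $\phi_1=Q(a)a^{-n_1}$ is a separated solution.*

(ii) *$V$ has rank at most two if and only if $\rho\ge\rho_*$ and $\psi$ is a translate of $\psi_*$.*

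**Theorem 3.3.** *Let $K=0$, $\kappa\ge0$ and $\rho>0$. Let $N\ge2\lambda/(\rho\sigma n_0)^2$ be an integer, and define $p_j\ge n_0$ by $\ell(p_j)=j\lambda/N$. Then there is a smooth, strictly decreasing profile that admits a separated solution with exponents $p_0,\dots,p_N$. The function $a$ increases from $G$ to $F_0$, and $V$ has rank at most $N+1$.*

**Theorem 3.4.** *Let $\kappa,K\ge0$.*

(a) *If $\rho\le0$, then $V$ does not have finite rank, whatever the profile.*

(b) *For the step profile, $V$ does not have finite rank, whatever the value of $\rho\in(-1,1)$.*

(c) *If $\kappa=0$ and $K>0$, there is no profile for which*
$$V(x,y,w)=A_0(y,w)x^{n_0}+A_1(y,w)x^{n_1}+A_2(y,w)x$$
*for all $y>0$, $w\in\mathbb R$ and $x<G_{k(y)}$.*

In (c), $G_{k(y)}$ is the boundary denoted by $G_\lambda(y)$ in [12], and the displayed form includes the formula proposed there. A separated solution determines the value function on the whole state space, as follows.

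**Theorem 3.5.** *Let $K=0$ and suppose that the profile admits a separated solution. For $x\le a(w)$,*
$$V(x,y,w)=\sum_{j=0}^N\phi_j(w)\,x^{p_j}\,\frac{1-e^{-\gamma p_jy}}{\gamma p_j}-\kappa v^{(0)}(x,y).\tag{3.8}$$
*For $x>a(w)$, with $\mathbb Y=y\wedge\gamma^{-1}\ln(x/a(w))$,*
$$V(x,y,w)=\frac x\gamma\big(1-e^{-\gamma\mathbb Y}\big)-C\,\mathbb Y+V\big(xe^{-\gamma\mathbb Y},y-\mathbb Y,w\big).$$
*An optimal strategy is*
$$\xi^*_{t+}=y\wedge\frac1\gamma\max_{s\le t}\ln^+\frac{X_s}{a(W_s)} .$$

*Proof.* Let $f$ be as in (3.3), with $k=0$. Then $(\mathcal L-\Lambda)\mathcal H=f$ for $x\le F_0$. Differentiating the equalities in (3.6) along $x=a(w)$ gives, on that curve,
$$\mathcal H_w=0,\qquad \mathcal H_{xw}=-a'\mathcal H_{xx},\qquad \mathcal H_{ww}=(a')^2\mathcal H_{xx}.$$
Also $\mathcal H_{xx}\ge0$ there, by (3.6). Therefore
$$f(a(w),w)=\tfrac12\mathcal H_{xx}\big[\sigma^2a^2-2\rho\sigma aa'+(a')^2\big]\ge0 .$$
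Since $f$ increases in $x$, we have $f\ge0$ on $\{x\ge a(w)\}$.

The function $\bar I=\mathcal H\,\mathbf 1_{\{x<a(w)\}}$ is nonnegative, bounded and $C^1$, with locally bounded second derivatives. For any stopping time $\theta$, the Itô–Krylov formula and localization yield
$$\bar I(x,w)=\mathbb E\Big[D_\theta\bar I(X_\theta,W_\theta)-\int_0^\theta D_tf\,\mathbf 1_{\{X_t<a(W_t)\}}dt\Big]\ge\mathbb E\Big[-\int_0^\theta D_tf\,dt\Big].$$
Equality holds at the first time that $X_t\ge a(W_t)$. Thus $I=\bar I$ and $a^0=a$. The formulas for $V$ follow from (3.2), and $\xi^*$ is the strategy constructed in the proof of Lemma 3.1(iv). ∎

**Remark 3.6.** The front in Theorem 3.2 is a travelling wave. Put $R(w)=\int_w^\infty(\phi_0'\phi_1-\phi_0\phi_1')$ and define $\Theta$ by $\Theta(R)=\phi_0\phi_1$. Then $\Theta'(R)=1-2q(a)$, so $\Theta$ is concave, and it vanishes at both ends of the range of $R$. Equations (3.5) give
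$$\tfrac12R''+\tfrac12m(n_0+n_1)R'+\tfrac12md\,[\Theta(R)]'+\lambda\Theta(R)=0 .$$
This is the travelling wave equation of Kolmogorov et al. [15] with a nonlinear advection term; compare the Burgers–FKPP equation in An et al. [3]. The correlation plays the role of the speed. For $n_1\le2n_0$, the condition $\rho\ge\rho_*$ reads $mn_1\ge\sqrt{2\lambda}$, which is the usual minimal speed condition. For $n_1>2n_0$, the stronger condition is what keeps the intensity nonnegative.

**Remark 3.7.** Suppose that $n_1\le3n_0$ and $m=\sqrt{2\lambda/(n_1^2-n_0^2)}$. The first condition ensures $\rho\ge\rho_*$, and the second is compatible with $\rho<1$ exactly when $\mu<\sigma^2/2$. The front is then elementary:
$$a^{d}\,\frac{P(a)}{Q(a)}=e^{md(w-b)},\qquad s=md\,[1-q(a)],\qquad b\in\mathbb R .\tag{3.9}$$
Indeed, the first equation says that $\phi_0=e^{md(w-b)}\phi_1$. Hence
$$\tfrac12\phi_0''+mn_0\phi_0'=e^{md(w-b)}\big[\tfrac12\phi_1''+mn_1\phi_1'+\lambda\phi_1\big],$$
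so both functions solve (3.5) with the same $\Lambda$. By Step (i) of Appendix A, $(a,s)$ solves (3.7), and it tends to $(G,0)$ as $w\to-\infty$.

**Remark 3.8.** The solvable profiles depend on $\mu,\sigma,\delta,\lambda,\rho$ and $\kappa$, but not on $\gamma$. We do not determine the smallest possible rank for $0<\rho<\rho_*$. Nor do we decide whether, for $K>0$ and $\rho>0$, some profile gives finite rank with other exponents.

## 4 Numerical results

Take $\mu=0$, $\sigma=0.2$, $\delta=0.04$, $\lambda=0.08$, $C=1$ and $g=0$. Then $n_0=2$, $n_1=3$, $F_0=2$, $G=3/2$ and $\rho_*=2/3$. Remark 3.7 applies with $\rho=2/\sqrt5$. Writing $E=e^{m(w-b)}$ with $m=0.4/\sqrt5$, equation (3.9) becomes $a(2a-3)=E(2-a)$. The selling price is therefore
$$a(w)=\frac{3-E+\sqrt{(E+1)(E+9)}}4 .$$
The profile is
$$\psi_*=\frac{2-a}{a-1}\left[1-\frac{2(2a-3)}{5(a-1)}+\frac{(2-a)(2a-3)^2}{10(3-a)(a-1)^2}\right],$$
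and for $x\le a(w)$ the value function is
$$V(x,y,w)=\frac{2a-3}{a^2}\,x^2\,\frac{1-e^{-2\gamma y}}{2\gamma}+\frac{2-a}{a^3}\,x^3\,\frac{1-e^{-3\gamma y}}{3\gamma}.$$
The table shows the weight passing from $x^3$ to $x^2$ as the credit index improves.

| $w-b$ | $\psi_*$ | $a$ | $\phi_0$ | $\phi_1$ |
|---|---|---|---|---|
| $-\infty$ | 1 | 1.50 | 0 | 0.148 |
| −5.96 | 0.760 | 1.55 | 0.042 | 0.121 |
| −1.25 | 0.580 | 1.60 | 0.078 | 0.098 |
| 4.57 | 0.334 | 1.70 | 0.138 | 0.061 |
| 9.43 | 0.177 | 1.80 | 0.185 | 0.034 |
| 15.21 | 0.072 | 1.90 | 0.222 | 0.015 |
| $+\infty$ | 0 | 2.00 | 0.250 | 0 |

For the values $\mu=0.5$, $\sigma=0.2$ and $\delta=\lambda=0.7$ used in [12], we find $\rho_*\approx2.25$. With $K=0$, two terms are then never enough, while Theorem 3.3 provides a solvable profile whenever $\rho>0$ and $N\ge18.5/\rho^2$.

## A Appendix: Proof of Theorem 3.2

Steps (i) and (ii) treat general exponents $n_0\le\alpha<\beta$, as required in Appendix B.

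*Step (i). Reduction to the planar system.*

The definitions give
$$P+Q=\pi,\qquad \alpha P+\beta Q=x\pi',\qquad (Px^{-\alpha})'=\Gamma x^{-\alpha-1},\qquad (Qx^{-\beta})'=-\Gamma x^{-\beta-1}.$$
We have $P'>0>Q'$, and so $\Gamma>0$ on $(0,x_\alpha]$. On $[x_\beta,x_\alpha]$ the function $q$ goes from $1$ to $0$, with $q'<0$. Also $1/\eta=\beta+xH_\alpha'/(-H_\alpha)$ is increasing, so $\eta$ decreases to $\eta(x_\alpha)=0$ and $\eta<1/\beta$.

The function $\mathcal H=\phi_\alpha x^\alpha+\phi_\beta x^\beta-\pi$ vanishes together with its $x$-derivative at $x=a$ if and only if
$$\phi_\alpha=P(a)a^{-\alpha},\qquad \phi_\beta=Q(a)a^{-\beta}.\tag{A.1}$$
In that case, differentiation with respect to $a$ shows that
$$\mathcal H=\int_x^a\frac{\Gamma(t)}t\Big[\Big(\frac xt\Big)^\alpha-\Big(\frac xt\Big)^\beta\Big]dt .$$
Consequently, for $a\le x_\alpha$,
$$\mathcal H>0\ \text{ for }x<a,\qquad \mathcal H_{xx}=d\,\Gamma(a)/a^2>0\ \text{ at }x=a.\tag{A.2}$$

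Now let $a\in W^{2,\infty}_{\rm loc}(\mathbb R)$ take values in $(x_\beta,x_\alpha)$. Define $\phi_\alpha,\phi_\beta$ by (A.1), and put $s=-\phi_\beta'/\phi_\beta$. Then $a'=a\eta s$ and $a^\alpha\phi_\alpha'=-a^\beta\phi_\beta'=Qs$. Differentiating once more gives $a^\alpha\phi_\alpha''+a^\beta\phi_\beta''=d\,\eta Qs^2$.

Let $E_p$ be the left side of (3.5) minus its right side, evaluated at $\phi_p$. Then
$$a^\alpha E_\alpha+a^\beta E_\beta=QZ-[\Lambda-\ell(\alpha)]\pi(a),$$
$$2E_\beta/\phi_\beta=-s'+s^2-2m\beta s+2[\ell(\beta)-\Lambda].$$
Hence **both functions solve (3.5) if and only if $\Lambda=\ell(\alpha)+qZ$ and $(a,s)$ solves (3.7).**

*Step (ii). Construction of the front.*

Assume that
$$m>0,\qquad 2L\le m^2\big(\beta^2-[(\beta-2\alpha)^+]^2\big).\tag{A.3}$$
For $(\alpha,\beta)=(n_0,n_1)$ this is the condition $\rho\ge\rho_*$. Let $s_*=m\beta-\sqrt{m^2\beta^2-2L}$ be the smaller root of $s^2-2m\beta s+2L$. It satisfies $L-mds_*=s_*(m\alpha-s_*/2)$. Thus, for $m>0$, condition (A.3) is equivalent to
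$$m^2\beta^2\ge2L\qquad\text{and}\qquad L\ge mds_* .\tag{A.4}$$

The point $(x_\beta,0)$ is an equilibrium of (3.7), with Jacobian matrix
$$\begin{pmatrix}0&x_\beta\,\eta(x_\beta)\\-2Lq'(x_\beta)&-2m\alpha\end{pmatrix}.$$
Both off-diagonal entries are positive, so this point is a saddle. Exactly one branch of its unstable manifold has $s>0$ near the saddle. That branch enters the rectangle $\mathcal R=(x_\beta,x_\alpha)\times(0,s_*)$ with $a'>0$ and $s'>0$.

In $\mathcal R$ we have $Z>0$ by (A.4), and $Z_a\le0$. Also $Z_s=-d(m-\eta s)<0$, because $s<m\beta$ and $\eta<1/\beta$. Therefore
$$(qZ)_a<0,\qquad (qZ)_s<0\qquad\text{in }\mathcal R.\tag{A.5}$$
If $s'$ had a first zero while the orbit is in $\mathcal R$, then $s''=-2(qZ)_a\,a'>0$ at that point, which is impossible. So both $a$ and $s$ increase as long as the orbit remains in $\mathcal R$.

The orbit cannot reach the invariant line $a=x_\alpha$. It cannot reach $s=s_*$ either, since there $s'=-2qZ<0$. It therefore stays in $\mathcal R$ and converges to an equilibrium with $0<s\le s_*$. This equilibrium must be $(x_\alpha,s_*)$.

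By (A.5), $\Lambda=\ell(\alpha)+qZ$ has a negative derivative along the orbit, and it goes from $\ell(\beta)$ to $\ell(\alpha)$. We call this solution the *$(\alpha,\beta)$-front*. Together with Step (i), this proves part (i) of the theorem. The "if" statement in part (ii) follows from (3.8).

*Step (iii). Necessity.*

Suppose that $V$ has rank at most two. By (3.4), the functions $U^0(\cdot,w)$ span a space of dimension at most two on some interval $(0,\varepsilon)$, with $\varepsilon<G$. By Lemma 3.1(iii), this space contains $x^{n_0}$ and $x^{n_1}$. Hence, for $x<\varepsilon$,
$$\hat U^0(x,w)=\phi_0(w)x^{n_0}+\phi_1(w)x^{n_1}.\tag{A.6}$$
Each $\phi_i$ is a linear combination of two sections $\hat U^0(x,\cdot)$. By Lemma 3.1, it is bounded and solves (3.5) with $p=n_i$. Moreover,
$$\phi_0(-\infty)=\phi_1(+\infty)=0,\qquad \phi_0(+\infty)>0,\qquad 0<\phi_1(-\infty)<\infty .$$

We use unique continuation [13, Section 17.2]. It states that a $W^{2,2}_{\rm loc}$ solution of a second order elliptic equation, with smooth real principal part and locally bounded lower order coefficients, vanishes in a connected open set once it vanishes in a nonempty open subset. The set $\mathcal W^0$ is connected, so (A.6) holds throughout $\mathcal W^0$.

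The function $I$ of (3.3) is nonnegative and $C^1$, so $I=I_x=0$ at $x=a(w):=a^0(w)$. This gives (A.1). Since $G\le a\le F_0$, both $\phi_i$ are nonnegative. A zero of $\phi_i$ would be a double zero and would force $\phi_i\equiv0$. Thus both are positive and $G<a<F_0$.

By (A.1), $a$ is a smooth function of $\phi_1$, and $a(-\infty)=G$, $a(+\infty)=F_0$. Step (i) applies and shows that $(a,s)$ solves (3.7), with $\Lambda=qZ$ a.e. As $\Lambda$ is monotone and $qZ$ is continuous, the equality holds everywhere.

By (3.5), the function $e^{2mn_0w}\phi_0'$ is nondecreasing. Since $\phi_0>0=\phi_0(-\infty)$, it is positive at points arbitrarily far to the left, and hence everywhere. Therefore $a'>0$ and $s>0$. Next,
$$s'=s^2-2mn_1s+2(\lambda-\Lambda)\ge s(s-2mn_1).\tag{A.7}$$
Since $s$ does not blow up, $m>0$ and $s\le2mn_1$. In particular $s'$ is bounded. We also have $\int_{-\infty}^0s\,dw=\ln[\phi_1(-\infty)/\phi_1(0)]<\infty$, so $s(-\infty)=0$.

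As $w\to+\infty$ we have $\Lambda\to0$. If $m^2n_1^2<2\lambda$, then (A.7) would eventually bound $s'$ below by a positive constant, which is impossible. Hence $m^2n_1^2\ge2\lambda$. For the same reason, $\limsup_{w\to+\infty}s\ge s_*$. Finally, $Z=\Lambda/q\ge0$ and $\eta(a)\to0$ imply $\lambda\ge mds_*$.

We have obtained (A.4), that is, $\rho\ge\rho_*$. Since $s>0$ and $(a,s)\to(G,0)$ as $w\to-\infty$, the solution is a translate of the front, and $\psi$ is a translate of $\psi_*$. ∎

## B Appendix: Proof of Theorem 3.3

Write $\ell_j=j\lambda/N$. Each pair $(\alpha,\beta)=(p_{j-1},p_j)$ satisfies (A.3) strictly, because
$$2L=2\lambda/N\le m^2n_0^2<m^2\big(\beta^2-[(\beta-2\alpha)^+]^2\big).$$
In particular $s_*<m\beta$ and $s_*<2m\alpha$. We shall join the $N$ corresponding fronts into a single orbit.

*Step (i). The phase space.*

For a point $(a,\phi,\dot\phi)\in(0,\infty)\times\mathbb R^{N+1}\times\mathbb R^{N+1}$, put $\mathcal H(x)=\sum_i\phi_ix^{p_i}-\pi(x)$. Let $\mathcal M$ be the set of points such that
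$$\mathcal H(a)=\mathcal H_x(a)=\sum_i\dot\phi_ia^{p_i}=0,\tag{B.1}$$
$$\mathcal H_{xx}(a)>0,\qquad \pi(a)>0,\qquad \mathcal H>0\text{ on }[0,a).$$
The second line defines an open subset of the solutions of (B.1). For any $j$, the Jacobian of (B.1) with respect to $(\phi_j,a,\dot\phi_j)$ is triangular and invertible. So $\mathcal M$ is a manifold, with local coordinates $\Phi_i=(\phi_i,\dot\phi_i)$, $i\ne j$.

With $\Sigma=\sum_ip_i\dot\phi_ia^{p_i}$, consider the system
$$a'=-\frac{\Sigma}{a\,\mathcal H_{xx}(a)},\qquad \phi_i'=\dot\phi_i,\qquad \dot\phi_i'=2(\Lambda-\ell_i)\phi_i-2mp_i\dot\phi_i,\tag{B.2}$$
where $\Lambda$ is the function on $\mathcal M$ defined by
$$\Lambda\,\pi(a)=\sum_i\ell_i\phi_ia^{p_i}+\Big(m-\frac{a'}{2a}\Big)\Sigma .\tag{B.3}$$
Differentiating (B.1) shows that these are exactly the values of $a'$ and $\Lambda$ for which (B.1) is preserved. Thus (B.2) is a smooth vector field on $\mathcal M$, and each set $\{\Phi_i=0\}$ is invariant.

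There are equilibria $e_j\in\mathcal M$, at which $a=x_{p_j}$, $\Lambda=\ell_j$ and $\Phi_i=0$ for $i\ne j$. By (A.2), the $(p_{j-1},p_j)$-front is an orbit $\mathcal F_j$ in $\mathcal M$ from $e_j$ to $e_{j-1}$. Along it,
$$\Lambda'<0<a'.\tag{B.4}$$
It suffices to find an orbit from $e_N$ to $e_0$ along which (B.4) holds. Then $\Lambda/\lambda$ is a profile, $a$ increases from $G$ to $F_0$, and we have a separated solution. The bound on the rank follows from (3.8).

*Step (ii). Behaviour near the equilibria.*

At $e_j$ the linearization splits into the blocks $\Phi_i$, $i\neq j$. The eigenvalues of the $i$-th block solve
$$\tfrac12\omega^2+mp_i\omega+\ell_i-\ell_j=0 .$$
Let $\omega_{ij}$ be one with the largest real part. For $i<j$ it is positive, and the other eigenvalue is negative. For $i=j+1$ it is real and simple, and equals $-s_*\in(-2mp_j,0)$. We claim that
$$\operatorname{Re}\omega_{ij}<\omega_{j+1,j}\qquad\text{for }i>j+1.\tag{B.5}$$

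To see this, consider the continuous function $\omega(p)=-mp+\operatorname{Re}\sqrt{m^2p^2-2[\ell(p)-\ell_j]}$ for $p>p_j$. It decreases where the radicand is negative. Where the radicand is positive, we have $-mp<\omega<0$ and
$$(\omega+mp)\,\omega'(p)=-[m\omega+\ell'(p)],\qquad p\,[m\omega+\ell'(p)]=\tfrac12(\sigma^2p^2-\omega^2)+\delta+\ell_j>0 .$$
So it decreases there too, which proves (B.5).

By (B.1), $\Sigma=\sum_{i\ne j}(p_i-p_j)\dot\phi_ia^{p_i}$. From (B.2) and (B.3), there are positive constants $b_i$ and $c$ such that, up to quadratic terms,
$$\Lambda-\ell_j=\sum_{i\ne j}b_i\big[(\ell_i-\ell_j)\phi_i+m(p_i-p_j)\dot\phi_i\big],\qquad a'=c\sum_{i\ne j}b_i(p_j-p_i)\dot\phi_i .$$
On a real eigenvector $\Phi_i=(1,\omega_{ij})$, the linear parts of $\Lambda'$ and $a'$ therefore equal
$$-b_i\,\omega_{ij}^2\big(\tfrac12\omega_{ij}+mp_j\big)\qquad\text{and}\qquad c\,b_i(p_j-p_i)\,\omega_{ij}.\tag{B.6}$$
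The first is negative and the second positive, both for $i<j$ and for $i=j+1$.

Choose a Euclidean norm on each block. For $i>j$, choose it so that the linearized flow contracts at a rate as close to $-\operatorname{Re}\omega_{ij}$ as needed. Given $\varepsilon>0$ and $i<j$ or $i=j+1$, call $\Phi_i$ *aligned* if $\phi_i>0$ and $|\dot\phi_i/\phi_i-\omega_{ij}|<\varepsilon$. Let $(I_j)$ be the open condition
$$\Phi_{j+1}\text{ is aligned},\qquad \|\Phi_i\|<\varepsilon\phi_{j+1}\ \text{ for }i>j+1 .$$
It is void for $j=N$. For a small $\varepsilon$, and then a small box $\mathcal B_j=\{\|\Phi_i\|\le\varepsilon',\ i\ne j\}$ around $e_j$, the following hold.

**(P1)** While an orbit stays in $\mathcal B_j$, condition $(I_j)$ persists forward in $w$, and so does the alignment of $\Phi_{j-1}$. The norms $\|\Phi_i\|$, $i>j$, decrease exponentially, and an aligned $\phi_{j-1}$ increases exponentially.

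**(P2)** Inequalities (B.4) hold at every point of $\mathcal B_j\setminus\{e_j\}$ at which $(I_j)$ holds and each $\Phi_i$, $i<j$, is zero or aligned.

For (P1), observe that each $\Phi_i$ solves a linear equation in which $\Lambda$ is close to $\ell_j$. The ratio $\vartheta=\dot\phi_i/\phi_i$ solves
$$\vartheta'=2(\Lambda-\ell_i)-2mp_i\vartheta-\vartheta^2.\tag{B.7}$$
When $\Lambda=\ell_j$ and $i=j\pm1$, the point $\omega_{ij}$ is a linearly attracting rest point of (B.7). Hence alignment persists. The ratios $\|\Phi_i\|/\phi_{j+1}$, $i>j+1$, decrease by (B.5).

For (P2), by (B.6) the linear parts of $-\Lambda'$ and $a'$ are at least a positive constant times $\sum_{i\neq j}\|\Phi_i\|$ at the points in question. They dominate the quadratic terms in a small box.

*Step (iii). Joining the fronts.*

The local unstable manifold of $e_N$ is a smooth graph $\dot\phi_i=h_i(\phi_0,\dots,\phi_{N-1})$, $i<N$. The invariant set $\{\Phi_i=0\}$ has its own unstable manifold, of dimension $N-1$. Hence $h_i=0$ where $\phi_i=0$, and $h_i=(\omega_{iN}+o(1))\phi_i$.

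Let $\mathcal U$ be a small relatively open neighbourhood of $e_N$ in the part of this graph where $\phi_0,\dots,\phi_{N-1}\ge0$. By (P2), inequalities (B.4) hold along the backward orbit of each point of $\mathcal U\setminus\{e_N\}$.

We prove the following statement by downward induction on $j=N-1,\dots,0$.

> There is an orbit $\mathcal O_j$ through a point of $\mathcal U$, with $\Phi_i=0$ for $i<j$, which satisfies (B.4) on $\mathbb R$, converges to $e_j$, and satisfies $(I_j)$ for large $w$.

For $j=N-1$ take $\mathcal F_N$, along which $\dot\phi_N/\phi_N=-s\to\omega_{N,N-1}$.

Suppose that $\mathcal O_j$ is given, with $j\ge1$, and that it is in $\mathcal U$ at $w=0$. Let $\mathcal O^h$ be the orbit through the point of $\mathcal U$ obtained by changing the coordinate $\phi_{j-1}$ from $0$ to a small $h>0$. It has $\Phi_i=0$ for $i<j-1$, and it satisfies (B.4) for $w\le0$.

Along $\mathcal O_j$, the function $\Lambda$ decreases to $\ell_j$. Hence the solutions of (B.7) with $i=j-1$ tend to $\omega_{j-1,j}$, uniformly for initial values in compact subsets of $[0,\infty)$. By continuous dependence, we can fix a large $T$ such that the following hold for all small $h$:

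- $\mathcal O^h$ satisfies (B.4) on $[0,T]$;
- at $w=T$ it is in the interior of $\mathcal B_j$, it satisfies $(I_j)$, and $\Phi_{j-1}$ is aligned.

Moreover, $\Phi_{j-1}(T)\to0$ as $h\to0$.

By (P1) and (P2), the orbit $\mathcal O^h$ satisfies (B.4) until the first time $T_h>T$ at which it reaches the boundary of $\mathcal B_j$. At that time $\|\Phi_{j-1}\|=\varepsilon'$. We have $T_h\to\infty$ as $h\to0$, so $\Phi_i(T_h)\to0$ for $i>j$.

Take a sequence $h\to0$ along which the points $\mathcal O^h(T_h)$ converge. The limit lies in the invariant surface $\{\Phi_i=0,\ i\ne j-1,j\}$. Its backward orbit stays in $\mathcal B_j$, with $\phi_{j-1}>0$ and $\dot\phi_{j-1}\ge(\omega_{j-1,j}-\varepsilon)\phi_{j-1}$, and so it tends to $e_j$. The limit therefore belongs to the branch of the unstable manifold of $e_j$ in that surface on which $\phi_{j-1}>0$. This branch is $\mathcal F_j$.

The front $\mathcal F_j$ satisfies (B.4). After a finite time it is in the interior of $\mathcal B_{j-1}$ and satisfies $(I_{j-1})$. These conditions are open, so they also hold for $\mathcal O^h$ when $h$ is a small term of the sequence. From then on, (P1) and (P2) show that $\mathcal O^h$ stays in $\mathcal B_{j-1}$, satisfies (B.4) and $(I_{j-1})$, and converges to $e_{j-1}$. We take $\mathcal O_{j-1}=\mathcal O^h$.

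The orbit $\mathcal O_0$ is the one required in Step (i). ∎

## C Appendix: Proof of Theorem 3.4

Put $z=\ln x$. An *exponential polynomial* is a finite sum of terms $cz^ie^{pz}$ with complex $c$ and $p$. If it is $O(e^{tz})$ as $z\to-\infty$, all its exponents satisfy $\operatorname{Re}p\ge t$. If it tends to zero as $z\to-\infty$, they satisfy $\operatorname{Re}p>0$.

Suppose that $V$ has finite rank, and fix $k=k(y)$ for a small $y$. By (3.4), for small $x$ we can write $\hat U^k=\sum_if_i(z)h_i(w)$, where both families are linearly independent. The $f_i$ and $h_i$ are linear combinations of sections of $\hat U^k$, so they are $C^1$.

Integrate the equation $(\mathcal L-\Lambda)\hat U^k=0$ in $w$ against test functions dual to the $h_i$. The result is a linear system $f''=M_1f'+M_0f$ with constant matrices. Thus the $f_i$ are exponential polynomials, and for small $x$
$$\hat U^k=\sum_{p,i}z^ie^{pz}\phi_{p,i}(w).\tag{C.1}$$
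The sum is finite. The coefficients are linear combinations of sections $\hat U^k(x,\cdot)$, and so they are bounded.

*Part (a).* Letting $w\to+\infty$, we see from Lemma 3.1(iii) that the exponent $n_0$ occurs in (C.1). Let $i$ be the largest index for which $\varphi:=\phi_{n_0,i}\not\equiv0$. Comparing coefficients shows that $\varphi$ solves (3.5) with $p=n_0$.

If $\tilde W$ is a Brownian motion with drift $mn_0$, then $\varphi(\tilde W_t)\exp\{-\int_0^t\Lambda(\tilde W_s)\,ds\}$ is a bounded martingale. When $m\le0$, the process $\tilde W$ spends infinite time in every left half-line, so this martingale tends to zero. Hence $\varphi\equiv0$, a contradiction.

*Part (b).* By (a), we may assume $m>0$. Let $\Delta=U^k-U_\lambda^k$. For $w<b$, it solves $(\mathcal L-\lambda)\Delta=0$ in $\mathcal W^k$. On $(-\infty,b)$, the coefficients in (C.1) and the function $\zeta$ solve linear differential equations with constant coefficients. Therefore
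$$\Delta=\sum_{\omega,j}w^je^{\omega w}h_{\omega,j}(z),\tag{C.2}$$
a finite sum in which the $h_{\omega,j}$ are nonzero exponential polynomials. By analyticity, (C.2) holds for all $w<b$ and $x\le a^k(w)$.

For $x<G_k$, Lemma 3.1(iii) shows that $\Delta>0$ and that $\Delta\to0$ as $w\to-\infty$. So the sum is not empty, and the smallest real part $\omega_*$ of the exponents $\omega$ is positive.

Let $M(w)$ be the maximum over $x\in[G_k,F_0]$ of the modulus of the $x$-derivative of the right side of (C.2). Then $M(w)=O(e^{3\omega_*w/4})$ as $w\to-\infty$. With $I$ as in (3.3), we have $I=c_1(k)x^{n_1}-\pi_k(x)+\Delta$ for $x\le F_0$. Moreover, for some $c>0$,
$$c_1(k)x^{n_1}-\pi_k(x)\ge c(x-G_k)^2\qquad\text{on }[G_k,F_0],$$
because $n_1\pi_k-x\pi_k'$ has a simple zero at $G_k$. Evaluating $I$ at $G_k$, where it is nonnegative, and at $a=a^k(w)$, where it vanishes, we obtain
$$0\le\Delta(G_k,w)\le M(w)(a-G_k)-c(a-G_k)^2\le\frac{M(w)^2}{4c}=O(e^{3\omega_*w/2}).$$
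Consequently $h_{\omega,j}(\ln G_k)=0$ whenever $\operatorname{Re}\omega=\omega_*$.

Take such an $\omega$, with the largest corresponding $j$, and write $h=h_{\omega,j}$. Comparing coefficients gives
$$\tfrac12\sigma^2h''+(\nu+m\omega)h'+\big(\tfrac12\omega^2-\delta-\lambda\big)h=0 .$$
The function $h$ is nonzero and has a zero. Hence it contains both characteristic exponents of this equation, or a term $ze^{pz}$ if they coincide.

On the other hand, $h$ is a linear combination of sections $\Delta(\cdot,w)$. By Lemma 3.1(iii), $h=c'e^z+O(e^{n_0z})$ as $z\to-\infty$, for some constant $c'$. So both exponents have real part at least $1$, and one of them has real part at least $n_0$. But the real part of their sum is
$$-\frac{2(\nu+m\omega_*)}{\sigma^2}<-\frac{2\nu}{\sigma^2}<n_0,$$
since $\tfrac12\sigma^2n_0+\nu=\delta/n_0>0$. This is a contradiction.

*Part (c).* Suppose that $V$ has the stated form. By (3.4) and Lemma 3.1(iii), for every $k>K$ and small $x$,
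$$\hat U^k=\phi_0^k(w)x^{n_0}+\phi_1^k(w)x^{n_1},\qquad \phi_0^k\ge0 .$$
As in Step (iii) of Appendix A, the $\phi_i^k$ are bounded solutions of (3.5), and the identity extends to $\mathcal W^k$. The argument of part (a) gives $m>0$.

Bounded solutions of (3.5) have bounded derivatives, while the Wronskian of two solutions is a multiple of $e^{-2mpw}$. Hence any two bounded solutions are proportional. By the limits in Lemma 3.1(iii), $\phi_0^k=\phi_0$ does not depend on $k$. Likewise $\phi_1^k=c_1(k)\varphi$, where $\varphi$ does not depend on $k$, $\varphi(-\infty)=1$ and $\varphi(+\infty)=0$.

Fix $w$ with $\varphi(w)=2^{-n_1}$. At $x=a^k(w)$ we have $I=I_x=0$. This says that the function
$$x\mapsto\phi_0(w)x^{n_0-1}+2^{-n_1}c_1(k)x^{n_1-1}+C/x$$
has a critical point there, with value $1+k\zeta(w)$. The function is convex in $\ln x$, so this value is its minimum.

By the definition of $c_1(k)$, the sum of the last two terms has minimum $(1+kr)/2$, attained at $x=2G_k$. Since $G_k\to0$ as $k\to\infty$, we conclude that
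$$1+k\zeta(w)=\tfrac12(1+kr)+o(1)\qquad\text{as }k\to\infty .$$
This is impossible, because the two affine functions of $k$ have different constant terms. ∎
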